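# ESTIMATING NETWORKS OF SILENCED MARKER GENES: EXACT RATE EXPONENTS IN A GAUSSIAN MIXTURE WITH PROBIT DROPOUT

Claude

*Autonomous unpublished manuscript*

Single-cell networks are often fitted on a panel of marker genes, and a marker of one cell type may be almost always zero in the others. We ask which edges can still be estimated in those other types. We use the latent Gaussian mixture with probit dropout of Wu and Luo (2022), fix the numbers of genes and types, and let detection probabilities decay as powers of the number of cells. Labels and dropout coefficients are unknown. We assume a compact parameter space in which the types have distinct proportions and distinct marginal distributions for each gene. Each gene is moderately expressed in some type, and at most one type is silent on the whole panel. We determine the optimal polynomial rate for every entry of every covariance matrix. For generic edge weights and without a sparsity constraint, the optimal exponent for an entry of a precision matrix is the length of a shortest route built from the covariance exponents. The posterior distribution attains all these rates at once. Unknown labels at most square the number of cells that a gene pair needs, and this bound is sharp. In a two-gene example, repression of any strength is indistinguishable from no edge at sample sizes where activation is estimated consistently.

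*Key words and phrases.* Gaussian graphical models, heterogeneity, marker genes, nonignorable dropout, rates of convergence.

## 1. Introduction.

In a Gaussian graphical model, a gene network is the pattern of nonzero entries of a precision matrix. Wu and Luo (2022) adapted this model to single-cell data by giving each cell type its own Gaussian distribution and hiding low expression values through a probit dropout mechanism. They proved that the resulting model, BLGGM, is identifiable, and fitted it to two panels of marker genes. This design has a built-in difficulty: every type receives a network on the whole panel, including the markers of the other types. Their retina analysis, for example, reports a negative partial correlation in bipolar cells between *FTH1* and *FOS*, both of which mark subtypes of macroglia. How many cells are needed to estimate an edge in a type where its genes, or their neighbors, are switched off?

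Existing theory for mixtures does not answer this. Miao, Ding and Geng (2016) and Sportisse et al. (2021) studied identifiability of normal mixtures with nonignorable missing values. Tang et al. (2022) established consistent network estimation for Poisson log-normal mixtures, and Dai et al. (2024) showed that conditional independence can be tested after deleting zeros. These results do not describe how accuracy deteriorates as detection becomes rare.

More is known for a single population. If entries are observed completely at random with probability $p$, the effective sample size for a covariance is $np^2$ (Lounici (2014)). Wu, Dimakis and Sanghavi (2019) learned rectified Gaussian distributions with nonnegative means and gave an exponential lower bound for negative means. Bhattacharyya et al. (2025) learned a self-censored Gaussian distribution with known censoring sets, using a sample size inversely proportional to the smallest probability of observing a pair. For observation patterns unrelated to the values, Vinci, Dasarathy and Allen (2019) treated pairs that are never observed together. In that setting, Zheng and Allen (2022) showed that the variance of an edge estimate depends on pairwise sample sizes between the neighborhoods of its endpoints.

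A mixture adds a new obstacle. The rare cells in which two silenced genes are both detected are hidden among cells of the type that expresses them. Finding those cells resembles sparse mixture detection (Donoho and Jin (2004), Cai and Wu (2014)). Here, however, the background is itself an unknown censored mixture, and errors in different types might cancel.

As far as we know, exact rates have not been obtained for this problem. Under the assumptions of Section 2.2, this paper makes four contributions. (1) We find the rate exponent of each covariance entry, with unknown labels and dropout coefficients. The main step shows that errors in different types cannot cancel on the polynomial scale. (2) For generic weights, we express the exponent of each edge as a shortest route length. (3) We show that the BLGGM posterior, restricted to the parameter space, attains these exponents. (4) We bound the price of unknown labels and solve a two-gene example, which has three regimes and a marked asymmetry between activation and repression.

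## 2. Method.

### 2.1. *Modeling silenced genes.*

There are $n$ independent cells, $G$ genes and $K$ types, with $G$ and $K$ fixed and known. For one cell, BLGGM specifies

$$
\mathbb P(C=k)=\pi_k,\qquad \theta\mid C=k\sim \mathrm N(\mu_k,\Sigma_k),\qquad \Sigma_k=\Omega_k^{-1}. \tag{1}
$$

Given $(C,\theta)$, genes are detected independently. Gene $g$ is recorded as $e^{\theta_g}$ with probability

$$
q_g(\theta_g)=\Phi\{b_g(\theta_g-\tau_g)\},\qquad b_g>0,
$$

and as zero otherwise. In the notation of Wu and Luo (2022), $b_g=-\lambda_{g1}$ and $\tau_g=-\lambda_{g0}/\lambda_{g1}$.

An observation consists of the detected set $S$ and the values $\theta_S$. Its density is $f_S=\sum_k f_{k,S}$, where

$$
f_{k,S}(x_S)=\pi_k\int \mathrm N(x;\mu_k,\Sigma_k)\prod_{g\in S}q_g(x_g)\prod_{g\notin S}\{1-q_g(x_g)\}\,dx_{S^c}. \tag{2}
$$

To describe rare detection, put

$$
L=\sqrt{2\log n},\qquad \mu_k=Lm_k .
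$$

Write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Gene $g$ is detected in type $k$ with probability $n^{-\beta_{kg}+o(1)}$, where

$$
\beta_{kg}=(m_{kg}^-)^2/(\Sigma_{k,gg}+b_g^{-2}).
$$

We call the gene *silenced* in that type if $m_{kg}<0$, and *moderately expressed* if $m_{kg}=0$.

### 2.2. *The parameter space.*

Let $\vartheta$ collect all $\pi_k,m_k,\Sigma_k,b_g,\tau_g$, and let $P_\vartheta$ be the law of one observation. This law depends on $n$ through $L$. The true parameter is a sequence $\vartheta_n\to\vartheta$ in which only the vectors $m_k$ vary. In particular, a bounded mean corresponds to the limit $m_{kg}=0$. We assume the following.

**(A1)** The parameter space $\Theta$ is compact, and $\vartheta$ is in its interior. Throughout $\Theta$, we have $\Sigma_k\succ0$, $b_g>0$ and $\pi_1>\cdots>\pi_K>0$, and for each gene $g$ the $K$ pairs $(m_{kg},\Sigma_{k,gg})$ are distinct.

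**(A2)** At $\vartheta$, each gene is moderately expressed in some type. Every type, with at most one exception, has a gene that is not silenced.

The distinctness conditions hold for generic proportions and variances, whatever the means and graphs. Assumption (A2) describes a marker panel.

Let $H^2(P,\tilde P)=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$. Two parameter sequences are *indistinguishable* if the total variation distance between their laws for the whole sample tends to zero. In that case, no estimator can have error below half their separation with probability tending to one under both. This is the sense of our lower bounds.

### 2.3. *The cost of a gene pair.*

For a set of genes $S$ and $y\in\mathbb R^S$, define

$$
I_{k,S}(y)=\min_{z\in\mathbb R^G:\,z_S=y}\Big\{(z-m_k)^\top\Omega_k(z-m_k)+\sum_{g\in S}b_g^2(z_g^-)^2+\sum_{g\notin S}b_g^2(z_g^+)^2\Big\}, \tag{3}
$$

and let $I_S=\min_k I_{k,S}$. These are the exponents of $f_{k,S}$ and $f_S$ at the point $Ly$. For genes $g$ and $h$, possibly equal, set

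$$
\gamma_{k,gh}=\min_{S\supseteq\{g,h\}}\ \min_{y\in\mathbb R^S}\{2I_{k,S}(y)-I_S(y)\},\qquad r_{k,gh}=\tfrac12(1-\gamma_{k,gh})^+ . \tag{4}
$$

The minimum selects the observations at which the squared signal from type $k$ is largest relative to the background. The same balance appears in the Hellinger exponent of Cai and Wu (2014). Since $\gamma_{k,gh}$ is homogeneous of degree two in $(m_1,\ldots,m_K)$, the quantity $n^{\gamma_{k,gh}}$ depends on $n$ only through the unscaled means $\mu_1,\ldots,\mu_K$. It can be read as the number of cells that the pair needs.

For comparison, define

$$
\gamma^0_{k,gh}=\min_{S\supseteq\{g,h\}}\ \min_y I_{k,S}(y).
$$

A cell of type $k$ has both genes detected with probability $n^{-\gamma^0_{k,gh}+o(1)}$.

**THEOREM 2.1 (Resolution of the covariances).** *Assume (A1) and (A2).*

*(a) If $\tilde\vartheta_n\in\Theta$ and $H(P_{\tilde\vartheta_n},P_{\vartheta_n})\le n^{-1/2+o(1)}$, then for all $k,g,h$,*

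$$
|\tilde\Sigma_{k,gh}-\Sigma_{k,gh}|\le n^{-r_{k,gh}+o(1)}.
$$

*(b) For every $\epsilon>0$ there is $t_0>0$ with the following property. Add to $\Sigma_k$ any symmetric matrices $\Delta_n$ satisfying*

$$
|\Delta_{n,gh}|\le n^{-r_{k,gh}-\epsilon}\ \text{ if }\gamma_{k,gh}\le1,\qquad |\Delta_{n,gh}|\le t_0\ \text{ if }\gamma_{k,gh}>1.
$$

*The resulting sequence is indistinguishable from $\vartheta_n$.*

*(c) If the labels are observed, (a) and (b) hold with $\gamma^0$ in place of $\gamma$.*

Thus, up to factors $n^{o(1)}$, the data locate the covariance matrices in a box whose sides are given by (4). Part (b) changes only $\Sigma_k$, so knowing all the other parameters would not improve the exponents. The proof is in Sections S2 and S3 of the Supplementary Material below.

### 2.4. *From gene pairs to edges.*

Fix a type $k$, and write $g\simeq h$ if $\Omega_{k,gh}\ne0$. This includes $g=h$. A *route* from $i$ to $j$ is a nonempty sequence of gene pairs $(g_1,h_1),\ldots,(g_s,h_s)$ such that

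$$
i\simeq g_1,\quad h_1\simeq g_2,\quad\ldots,\quad h_{s-1}\simeq g_s,\quad h_s\simeq j .
$$

Its length is $\sum_\ell r_{k,g_\ell h_\ell}$. Let $d_{k,ij}$ be the least length of such a route.

**THEOREM 2.2 (Resolution of the network).** *Assume (A1) and (A2).*

*(a) Under the hypothesis of Theorem 2.1(a), $|\tilde\Omega_{k,ij}-\Omega_{k,ij}|\le n^{-d_{k,ij}+o(1)}$.*

*(b) For each graph, the following holds outside a Lebesgue-null set of precision matrices $\Omega_k$ with that graph. For every $\epsilon>0$, some sequence in $\Theta$ is indistinguishable from $\vartheta_n$ and satisfies*

$$
|\tilde\Omega_{k,ij}-\Omega_{k,ij}|\ge n^{-d_{k,ij}-\epsilon}
$$

*for large $n$. If a route from $i$ to $j$ uses only pairs with $\gamma_{k,gh}>1$, the difference can be taken to be a nonzero constant.*

Routes with one pair correspond to the neighborhood effect found by Zheng and Allen (2022). Longer routes account for products of errors, which may dominate when some pairs are poorly resolved. The proof is in Section S4.

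### 2.5. *The price of unknown labels.*

Since $0\le I_S\le I_{k,S}$, we have

$$
\gamma^0_{k,gh}\le\gamma_{k,gh}\le2\gamma^0_{k,gh}. \tag{5}
$$

By Theorem 2.1, unknown labels therefore at most square the number of cells needed. Section 4.1 shows that the factor two cannot be reduced.

## 3. Bayesian inference.

We use the BLGGM prior with fixed hyperparameters, restricted to $\Theta$. It has Dirichlet proportions, Gaussian means, Gaussian dropout coefficients subject to $\lambda_{g1}<0$, and continuous spike-slab precision matrices.

**THEOREM 3.1 (Simultaneous attainment).** *Assume (A1) and (A2). Let $\hat\vartheta$ be a draw from the posterior, or a maximizer of the likelihood over a minimal $n^{-1}$-net of $\Theta$. For every $\epsilon>0$, with probability tending to one,*

$$
|\hat\Sigma_{k,gh}-\Sigma_{k,gh}|\le n^{-r_{k,gh}+\epsilon}\quad\text{and}\quad|\hat\Omega_{k,ij}-\Omega_{k,ij}|\le n^{-d_{k,ij}+\epsilon}
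$$

*for all indices. With observed labels, the same holds with $\gamma^0$ in place of $\gamma$.*

Neither procedure needs to know the graph or which genes are silenced. The proof is in Section S5.

## 4. Examples.

### 4.1. *Two markers and two cell types.*

Let $G=K=2$ and $b_1=b_2=b$. Suppose that both true covariance matrices have unit variances and correlation $\rho$. Take $m_1=(-m_0,-m_0)$ with $m_0>0$, and $m_2=(0,0)$. Each gene is detected in type 1 with probability $p=n^{-\beta+o(1)}$, where $\beta=b^2m_0^2/(1+b^2)$.

**PROPOSITION 4.1.** *With $s=b^2(1+\rho)$,*

$$
\gamma^0_{1,12}=\frac{2\beta(1+b^2)}{1+s},\qquad
\frac{\gamma_{1,12}}{\gamma^0_{1,12}}=
\begin{cases}
1,& s\le1,\\
(1+s)^2/(4s),&1\le s\le3,\\
2(s-1)/s,& s\ge3.
\end{cases}
$$

*Proof.* Only $S=\{1,2\}$ enters (4). The difference $I_{1,S}-I_{2,S}$ is affine, so the objective $I_{1,S}+(I_{1,S}-I_{2,S})^+$ is convex. It is also symmetric, so we may take $y=-(u,u)$. The objective becomes

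$$
\frac{2}{1+\rho}\{(m_0-u)^2+s(u^+)^2+m_0(m_0-2u)^+\}.
$$

In the three regimes, its minimizers are $m_0/(1+s)$, $m_0/2$ and $2m_0/(1+s)$. Omitting the last term and minimizing gives $\gamma^0_{1,12}$. ∎

The formula for $\gamma^0$ is the familiar Gaussian joint-tail exponent (Ledford and Tawn (1996)). The ratio tends to two as $b\to\infty$, which proves the sharpness of (5). Both exponents decrease in $\rho$. Table 1 gives some values; the corresponding exponent for values missing completely at random in one population is two.

**TABLE 1.** *Exponent $x=\gamma/\beta$ in the threshold sample size $n=p^{-x+o(1)}$*

| $b$ | Labels | $\rho=1/2$ | $\rho=0$ | $\rho=-1/2$ |
|---|---|---|---|---|
| 1 | observed | 8/5 | 2 | 8/3 |
| 1 | unknown | 5/3 | 2 | 8/3 |
| 2 | observed | 10/7 | 2 | 10/3 |
| 2 | unknown | 50/21 | 3 | 15/4 |

Consistent clustering does not remove this price. Add an independent third gene with unit variance, $m_{1,3}=\delta>0$ and $m_{2,3}=0$. This gene classifies a cell with error tending to zero, and it leaves $\gamma^0_{1,12}$ unchanged. By continuity and coercivity of the objective in (4), $\gamma_{1,12}$ tends to its two-gene value as $\delta\downarrow0$. Hence $\gamma_{1,12}>\gamma^0_{1,12}$ for $s>1$ and small $\delta$.

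### 4.2. *Repression and activation.*

For negative dependence, the failure in Theorem 2.1(b) extends beyond small perturbations.

**PROPOSITION 4.2.** *Let $g\ne h$ and $\beta_{kg}+\beta_{kh}>1$. Two parameter sequences that differ only in the value of $\Sigma_{k,gh}$, both values being nonpositive, are indistinguishable even with observed labels.*

*Proof.* Expand the factors $1-q_j$ in (2). A term depends on $\Sigma_{k,gh}$ only if it contains $q_gq_h$, and its total mass is then at most the probability of detecting both genes in type $k$. Detection of gene $j$ is the event $\theta_j+e_j/b_j>\tau_j$, with independent standard normal variables $e_j$. By Slepian's (1962) inequality, nonpositively correlated Gaussian variables jointly exceed two thresholds with probability at most the product of the marginal probabilities. This product is $o(1/n)$. So is the total variation distance for one cell. ∎

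In Section 4.1, take $b=1$ and $1/2<\beta<3/5$. A correlation of $1/2$ in type 1 is estimated at a polynomial rate. Every negative correlation in that type is indistinguishable from no edge.

### 4.3. *Silenced neighbors.*

Suppose that the graph of type $k$ is the chain $i-g-h-j$. Let $i$ and $j$ be moderately expressed, and let $\gamma_{k,gh}>1$. Then $\gamma_{k,ij}=0$ by (5), so $\Sigma_{k,ij}$ is estimated at rate $n^{-1/2+o(1)}$. However,

$$
\partial\Omega_{k,ij}/\partial\Sigma_{k,gh}=-\Omega_{k,ig}\Omega_{k,hj}\ne0 .
$$

By Theorem 2.1(b), the truth is indistinguishable from a network with an edge of fixed size between the two expressed genes.

## 5. Discussion.

Identifiability of BLGGM leaves room for very different accuracies within one fitted network. Formula (4) and the route lengths determine those accuracies on the polynomial scale. They also show that the reliability of an edge cannot be judged from the expression of its endpoints alone.

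The results have several limits. They concern fixed $G$ and $K$ and ignore subpolynomial factors, so Table 1 is not a finite-sample power calculation. We do not decide consistency at $\gamma=1$. The alternatives in the lower bounds may have additional edges, and a known sparsity constraint could exclude them. Theorem 3.1 concerns the exact posterior and says nothing about the mixing of a sampler. Finally, the exponents use Gaussian and probit tails, and a count model would need its own calculation.

## SUPPLEMENTARY MATERIAL

### S1. Preliminaries.

Write $a_n\preceq n^{-\nu}$ for $a_n\le n^{-\nu+o(1)}$. To prove such a bound, it suffices to prove it along a further subsequence of every subsequence. A bound with an infinite exponent means that it holds with every finite exponent. Vector inequalities are coordinatewise.

Along a convergent parameter sequence, the functions

$$
q_g(Ly),\qquad 1-q_g(Ly),\qquad \mathrm N(Ly;\mu_k,\Sigma_k)
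$$

have the form $n^{-E(y)+o(1)(1+|y|^2)}$, uniformly in $y$. Here $E$ is, respectively, $b_g^2(y^-)^2$, $b_g^2(y^+)^2$ and $(y-m_k)^\top\Omega_k(y-m_k)$, evaluated at the limiting parameter. Powers of $L$ are $n^{o(1)}$. Laplace's principle therefore gives, locally uniformly,

$$
f_{k,S}(Ly)=n^{-I_{k,S}(y)+o(1)},\qquad f_S(Ly)=n^{-I_S(y)+o(1)}.
$$

For $S\subseteq T$ and $z\in\mathbb R^T$, let $\xi(z)=\sum_{j\in T\setminus S}b_j^2(z_j^+)^2$. Using the minimizer for $I_{l,T}(z)$ in the problem for $I_{l,S}(z_S)$ gives

$$
I_{l,S}(z_S)\le I_{l,T}(z)+\xi(z),\qquad\text{and hence}\qquad I_S(z_S)\le I_T(z)+\xi(z). \tag{S1}
$$

On compact sets of parameters with positive proportions and positive definite covariances,

$$
H(P_\vartheta,P_{\tilde\vartheta})\le C_0L\|\vartheta-\tilde\vartheta\|. \tag{S2}
$$

Indeed, this holds for the joint law of the label, $\theta$ and the detection indicators. The Gaussian part is Lipschitz in $(\mu_k,\Sigma_k)$, the Fisher information for a probit index is bounded, and $\mathbb E\theta_g^2=O(L^2)$. Discarding variables cannot increase $H$.

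The first lemma is a quantitative form of the dominant-term argument for mixtures (Teicher (1963)).

**LEMMA S1.** *Let $B$ be an open ball. Let $W$ be a finite-dimensional normed space of real analytic functions on a connected neighborhood of $\bar B$. For finitely many indices $\ell$, suppose that $v_{\ell,n}=n^{-E_\ell+o(1)}$ uniformly on $B$. Assume that the $E_\ell$ are continuous and that their pairwise differences are nonconstant polynomials. Let each $u_{\ell,n}$ have one of two forms:*

*(i) $u_{\ell,n}=\pm v_{\ell,n}$, in which case set $A_\ell=0$.*

*(ii) $u_{\ell,n}=v_{\ell,n}(1-e^{p_n})$, where $p_n=w_n+o(\|w_n\|)$ uniformly on $B$, $w_n\in W$ and $\|w_n\|=o(\log n)$. In this case assume that the limit*

$$
A_\ell=\lim\frac{-\log(\|w_n\|\wedge1)}{\log n}\in[0,\infty]
$$

*exists. The functions $p_n,w_n$ may depend on $\ell$.*

*If $\int_B|\sum_\ell u_{\ell,n}|\preceq n^{-\nu}$, then $E_\ell+A_\ell\ge\nu$ on $B$ for every $\ell$.*

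*Proof.* We use $\tfrac12(|p|\wedge1)\le|1-e^p|\le|p|e^{|p|}$. The upper bound gives $|u_{\ell,n}|\le n^{-E_\ell-A_\ell+o(1)}$ on $B$.

For any ball $B'\subseteq B$, the integral $\int_{B'}(|w|\wedge1)$ is bounded away from zero on the unit sphere of $W$, by analyticity and compactness. Since $(ab)\wedge1\ge(a\wedge1)(b\wedge1)$, for finite $A_\ell$ we obtain

$$
\int_{B'}|u_{\ell,n}|\ge n^{-\sup_{B'}E_\ell-A_\ell-o(1)}.
$$

Suppose that $\min_\ell(E_\ell+A_\ell)<\nu$ somewhere, and hence on an open set. Ties between finite values lie in zero sets of nonzero polynomials, so the minimizer is unique at some point of this set. On a small ball around that point, the integral of the minimizing term exceeds both $n^{-\nu}$ and the integrals of all other terms by a positive power of $n$. This is a contradiction. ∎

The second lemma is a form of Langlands' combinatorial lemma (see Arthur (1978)), related to the polytope decompositions of Agapito and Godinho (2007). We include a proof by the degree argument used for linear complementarity problems (Cottle, Pang and Stone (1992)).

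**LEMMA S2.** *Let $\Lambda\succ0$ be indexed by a finite set $V$, and let $c\in\mathbb R^V$. For $U\subseteq V$, write uniquely $c=\Lambda w^U+v^U$, with $w^U$ supported on $U$ and $v^U$ supported on $V\setminus U$. Suppose that all coordinates on these supports are nonzero. Then, as polynomials in $\chi$,*

$$
\prod_{j\in V}\chi_j=\sum_{U\subseteq V}\mathbb I\big(v^U_{V\setminus U}<0\big)\prod_{j\in U}\big\{\chi_j-\mathbb I(w^U_j<0)\big\}.
$$

*Proof.* The coefficient of $\prod_{j\in J}\chi_j$ on the right is

$$
\sum_{U\supseteq J}(-1)^{|U\setminus J|}\,\mathbb I\big(w^U_{U\setminus J}<0,\ v^U_{V\setminus U}<0\big).
$$

It equals one for $J=V$. We must show that it vanishes otherwise. Eliminating $w_J$ replaces $\Lambda$ by a positive definite Schur complement, so we may assume $J=\emptyset\ne V$.

Consider $F(x)=\Lambda x^-+x^+$. The sets $U$ counted in the sum correspond to the preimages $x=w^U-v^U$ of $-c$. No preimage has a zero coordinate, and the Jacobian at this $x$ is $(-1)^{|U|}\det\Lambda_{UU}$. The sum is therefore the Brouwer degree of $F$ at $-c$.

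Since $(x^-)^\top F(x)=(x^-)^\top\Lambda x^-$, the inequality $F(x)\le0$ forces $x=0$. As $F$ is continuous and positively homogeneous, it is proper, and its degree is the same at every point. It omits $(-1,\ldots,-1)$, so that degree is zero. ∎

### S2. Proof of Theorem 2.1(b).

Let

$$
\mathcal I_{gh}=\sum_S\int\frac{(\partial f_S/\partial\Sigma_{k,gh})^2}{f_S}.
$$

We show that $\mathcal I_{gh}\preceq n^{-\gamma_{k,gh}}$ along every parameter sequence converging to $\vartheta$.

The derivative of a Gaussian density in $\Sigma_{gh}$ is its derivative $\partial_g\partial_h$ in the argument, halved when $g=h$ (Plackett (1954)). In (2), integrate by parts in those of $g,h$ that are outside $S$. The first two derivatives of $q_j$ at $Lz_j$ are bounded by $n^{-b_j^2z_j^2+o(1)(1+z_j^2)}$. Derivatives in detected coordinates contribute only polynomial factors. Thus, locally uniformly,

$$
|\partial f_S(Ly)/\partial\Sigma_{k,gh}|\le n^{-J(y)+o(1)},
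$$

where $J$ is defined by (3) with $z_j^2$ replacing $(z_j^+)^2$ for $j\in\{g,h\}\setminus S$.

Let $z$ attain $J(y)$, and put $T=S\cup\{g,h\}$. Then $I_{k,T}(z_T)\le J(y)-\xi(z_T)$. By (S1),

$$
2J(y)-I_S(y)\ge2I_{k,T}(z_T)-I_T(z_T)\ge\gamma_{k,gh}.
$$

This bounds the contribution to $\mathcal I_{gh}$ from $|y|\le R_0$. By Cauchy–Schwarz, the remaining contribution is at most the expected squared complete-data score on $\{|\theta|>R_0L\}$. That is $O(n^{-\gamma_{k,gh}})$ for large fixed $R_0$.

Since the sequence was arbitrary, for each $\epsilon'>0$ we have $\mathcal I_{gh}\le n^{-\gamma_{k,gh}+\epsilon'}$ throughout a fixed neighborhood of $\vartheta$, for all large $n$. Choose $t_0$ so that the perturbations stay in this neighborhood. Integrating the derivative of $\sqrt{f_S}$ along the segment from $\Sigma_k$ to $\Sigma_k+\Delta_n$ gives

$$
\sqrt n\,H\le\tfrac12\sum_{g\le h}|\Delta_{n,gh}|\,n^{(1-\gamma_{k,gh}+\epsilon')/2}.
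$$

This tends to zero if $\epsilon'<2\epsilon$ and $\epsilon'<\gamma_{k,gh}-1$ whenever $\gamma_{k,gh}>1$. The total variation distance for the whole sample is at most $\sqrt n\,H$. ∎

### S3. Proof of Theorem 2.1(a) and (c).

Pass to a subsequence on which $\tilde\vartheta_n$ converges in $\Theta$. We call $\tilde\vartheta_n$ the competitor, and pass to further subsequences whenever limits are needed.

**Step 1: The dropout coefficients.** Fix a gene and suppress its index. Put $\delta_n=|\tilde b-b|+|\tilde\tau-\tau|$. We claim that $\delta_n\preceq n^{-1/2}$.

The density of the detected values of this gene is $\sum_k\pi_k\mathrm N(x;\mu_k,\sigma_k^2)q(x)$. Its $L^1$ distance from the competitor's density is $\preceq n^{-1/2}$. Set $x=Ly$, with $y\in B=(-2\epsilon,-\epsilon)$. The true terms have exponents

$$
(y-m_k)^2/\sigma_k^2+b^2y^2,
$$

and the competitor's terms have exponents of the same form.

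Group terms whose exponents differ by a constant. By (A1), each group has at most one term from each model. A single term has form (i) of Lemma S1. So does a pair with a nonzero constant difference, since one member dominates. Any other pair has the form $v_n(1-e^{p_n})$, where $p_n$ is the log ratio of its members and $\sup_B|p_n|=o(\log n)$.

The Mills ratio expansion gives, as $s\to\infty$,

$$
\frac{d}{ds}\log\Phi(-s)=-s-s^{-1}+2s^{-3}+O(s^{-5}).
$$

Consequently, as $x\to-\infty$,

$$
\log q(x)=(\text{a quadratic in }x)-\log|x|+\frac{\tau}{x}+\frac{\tau^2/2-b^{-2}}{x^2}+e(x;b,\tau),
$$

where $\nabla_{b,\tau}e=O(|x|^{-3})$ uniformly on compact parameter sets. Hence $p_n=w_n+O(\delta_nL^{-3})$ on $B$, with

$$
w_n\in W=\operatorname{span}\{1,y,y^2,y^{-1},y^{-2}\}.
$$

The map $(b,\tau)\mapsto(\tau,\tau^2/2-b^{-2})$ is bi-Lipschitz on compact sets with $b>0$. The coefficients of $y^{-1}$ and $y^{-2}$ thus give $\|w_n\|\ge c_0\delta_nL^{-2}$. It follows that the pair has form (ii).

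By (A2), some true term has $m_k=0$. The exponent of its group is at most $C_1\epsilon^2$ on $B$. Lemma S1 shows that this group has $A\ge1/2-C_1\epsilon^2$, which is positive for small $\epsilon$. The group therefore has form (ii), and $\delta_n\preceq n^{-1/2+C_1\epsilon^2}$. Letting $\epsilon\downarrow0$ proves the claim.

By (S2), we may now replace the competitor's dropout coefficients by the true ones and retain $H\preceq n^{-1/2}$.

**Step 2: Classes and noise levels.** Index the $2K$ Gaussian components of the two models by $a$. For a nonempty gene set $T$, let $\phi_{a,T}$ be the marginal density on $T$ multiplied by the component's proportion. Using the limiting parameters, define

$$
Q_{a,T}(y)=(y-m_{a,T})^\top\Sigma_{a,TT}^{-1}(y-m_{a,T}),
$$

$$
c_{a,T}(y)=m_{a,T^c}+\Sigma_{a,T^cT}\Sigma_{a,TT}^{-1}(y-m_{a,T}).
$$

Also put $R_T(y)=\sum_{g\in T}b_g^2(y_g^-)^2$.

Components with the same $Q_{a,T}$ form a *$T$-class*. By (A1), a class contains at most one component of each model. The functions $Q_{a,T}$ of different classes differ by nonconstant polynomials.

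For a nonempty subset $M$ of a class, let $Q_{M,T}$ be the common quadratic. Let $D_{M,T}=\sum_{a\in M}\pm\phi_{a,T}$, with a plus sign for the truth and a minus sign for the competitor. If $M$ is a singleton, put $A_{M,T}=0$. Otherwise, with $a$ the true member,

$$
D_{M,T}(Ly)=\phi_{a,T}(Ly)\{1-e^{p_n(y)}\},
$$

where $p_n$ is a quadratic polynomial with coefficients $o(\log n)$. Define $A_{M,T}$ as in Lemma S1, with $w_n=p_n$. In both cases, uniformly on $\mathbb R^T$,

$$
|D_{M,T}(Ly)|\le n^{-Q_{M,T}(y)-A_{M,T}+o(1)(1+|y|^2)}. \tag{S3}
$$

Define the noise exponent

$$
N_S(y)=\tfrac12\{1+\min(I_S(y),1)\}.
$$

For every measurable set $E$, Cauchy–Schwarz gives $\int_E|f_S-\tilde f_S|\le H\{2(\int_Ef_S)^{1/2}+H\}$. Hence, for every ball $B$,

$$
\int_B|f_S-\tilde f_S|(Ly)\,dy\preceq n^{-\inf_BN_S}. \tag{S4}
$$

By (S1), we also have

$$
N_S(z_S)\le N_T(z)+\xi(z)\qquad(S\subseteq T). \tag{S5}
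$$

**Step 3: Errors in different classes cannot cancel.** We will isolate the members of a class whose undetected genes have negative conditional means. The following definition also handles conditional means equal to zero.

A nonempty subset $M$ of a $T$-class is *admissible at $y$* if there is a sequence $(y^i,t^i)\to(y,0)$ in $\mathbb R^T\times\mathbb R^{T^c}$ with the following property. For every $i$ and every $a$ in the class, $c_{a,T}(y^i)-t^i$ has no zero coordinate, and it is negative exactly when $a\in M$. If $T$ contains all genes, this means that $M$ is the whole class.

We claim that every admissible $M$ satisfies

$$
Q_{M,T}(y)+R_T(y)+A_{M,T}\ge N_T(y). \tag{S6}
$$

The proof is by downward induction on the size of the gene set. Fix a nonempty $S$ and assume (S6) for all its proper supersets; this is vacuous for the full set. Let $M_0$ be admissible at $y\in\mathbb R^S$, with sequence $(y^i,t^i)$.

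For each component $a$, let $\Gamma_a$ be the limiting conditional covariance of $\theta_{S^c}$ given $\theta_S$. Apply Lemma S2 with

$$
V=S^c,\qquad \Lambda=\Gamma_a+\operatorname{diag}(b_j^{-2}),\qquad c=c_{a,S}(y^i)-t^i,
$$

and denote the resulting vectors by $w_a^U,v_a^U$. Each coordinate required to be nonzero is a nonconstant affine function of $t^i$. We can therefore perturb $t^i$ slightly to meet that requirement, preserving admissibility. After passing to a subsequence in $i$, all signs are constant.

Substitute $\chi_j=1-q_j(x_j)$ into Lemma S2 and then into (2). This gives the exact identity

$$
(f_S-\tilde f_S)(x_S)=\prod_{g\in S}q_g(x_g)\sum_{U\subseteq S^c}\sum_{\mathcal C}\int D_{M,S\cup U}(x_S,x_U)\prod_{j\in U}\omega_j(x_j)\,dx_U . \tag{S7}
$$

Here $\mathcal C$ runs over the $(S\cup U)$-classes,

$$
M=\{a\in\mathcal C:\ v_a^U<0\text{ on }S^c\setminus U\},
$$

and empty $M$ are omitted. The vector $w=w_a^U$ depends only on the limiting marginal on $S\cup U$, so it is common to the class. We have $\omega_j=-q_j$ if $w_j<0$, and $\omega_j=1-q_j$ otherwise.

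Consider a term with $U\ne\emptyset$, and put $T=S\cup U$. Define $z^i\in\mathbb R^T$ by

$$
z^i_S=y^i,\qquad z^i_j=t^i_j+b_j^{-2}w_j\quad(j\in U).
$$

The equation $c=\Lambda w+v$ and Gaussian conditioning give, for $a\in\mathcal C$,

$$
z^i_U-c_{a,S}(y^i)_U=-\Gamma_{a,UU}w_U,\qquad (v_a^U)_{T^c}=c_{a,T}(z^i)-t^i_{T^c}. \tag{S8}
$$

The second identity shows that $M$ is admissible at $z=\lim_i z^i$.

By (S3) and Laplace's principle, this term of (S7), evaluated at $Ly'$, has absolute value at most $n^{-\Psi(y')+o(1)}$ locally uniformly, where

$$
\Psi(y')=A_{M,T}+R_S(y')+\min_{\zeta\in\mathbb R^U}\Big\{Q_{M,T}(y',\zeta)+\sum_{w_j<0}b_j^2(\zeta_j^-)^2+\sum_{w_j>0}b_j^2(\zeta_j^+)^2\Big\}.
$$

The function $\Psi$ is continuous, or identically infinite.

Let $w^\infty=\lim_i w_U$. At $y'=y$ and $\zeta=z_U$, the gradient in $\zeta$ of $Q_{M,T}$ is $-2w^\infty$, by (S8). Since $z_j=b_j^{-2}w_j^\infty$, the two sums have gradient $2w^\infty$. Convexity shows that $z_U$ is the minimizer. Therefore,

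$$
\begin{aligned}
\Psi(y)&=A_{M,T}+Q_{M,T}(z)+R_S(y)+\sum_{j\in U}b_j^2z_j^2\\
&=A_{M,T}+Q_{M,T}(z)+R_T(z)+\xi(z)\\
&\ge N_T(z)+\xi(z)\ \ge\ N_S(y),
\end{aligned}
$$

by the induction hypothesis and (S5).

Given $\epsilon>0$, we can thus choose a ball $B$ around $y$ on which all terms with $U\ne\emptyset$ are $\preceq n^{-N_S(y)+\epsilon}$. Shrinking $B$ and using (S4), the sum of the terms with $U=\emptyset$ obeys the same bound in $L^1(B)$. This sum has at most one term for each $S$-class, and one of its terms is $D_{M_0,S}\prod_{g\in S}q_g$. Lemma S1 applies with exponents $Q_{M,S}+R_S$ and with $W$ the polynomials of degree at most two. It gives

$$
Q_{M_0,S}(y)+R_S(y)+A_{M_0,S}\ge N_S(y)-\epsilon .
$$

Letting $\epsilon\downarrow0$ completes the induction.

**Step 4: Recovering the parameters.** Call $(S,y)$ *typical for $k$* if $S\ne\emptyset$ and $c_{k,S}(y)<0$. At such a point, $I_{k,S}(y)=Q_{k,S}(y)+R_S(y)$.

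The minimum in (4) may be restricted to typical points. To see this, let $z$ attain (3) and set $T=S\cup\{j:z_j\ge0\}$. The penalty on the coordinates in $T^c$ vanishes near $z$, so stationarity gives $z_{T^c}=c_{k,T}(z_T)<0$. Thus $(T,z_T)$ is typical, and $I_{k,T}(z_T)=I_{k,S}(y)-\xi(z_T)$. By (S1),

$$
2I_{k,T}(z_T)-I_T(z_T)\le2I_{k,S}(y)-I_S(y).
$$

Now let $(S,y)$ be typical for $k$, and suppose that $\kappa=2I_{k,S}(y)-I_S(y)<1$. Then $I_S(y)\le I_{k,S}(y)\le\kappa<1$. Taking $y^i=y$ and generic $t^i\to0$, and passing to a subsequence, yields an admissible set $M$ containing the true component $k$. By (S6),

$$
A_{M,S}\ge\tfrac12\{1+I_S(y)\}-I_{k,S}(y)=\tfrac12(1-\kappa)>0 .
$$

Hence $M$ also contains a component $l$ of the competitor, and every coefficient of their log ratio $p_n$ is $\preceq n^{-(1-\kappa)/2}$. Reading off the quadratic, linear and constant coefficients in turn gives

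$$
\|\tilde\Sigma_{l,SS}-\Sigma_{k,SS}\|+\|\tilde\mu_{l,S}-\mu_{k,S}\|+|\tilde\pi_l-\pi_k|\preceq n^{-(1-\kappa)/2}. \tag{S9}
$$

It remains to match labels. If $S=\{g:m_{kg}\ge0\}$ is nonempty, then $(S,m_{k,S})$ is typical for $k$ and has $\kappa=0$. By (A2) and (S9), at least $K-1$ true proportions occur among the competitor's limiting proportions. Both vectors sum to one and are strictly decreasing, so they are equal. Thus $l=k$ whenever (S9) applies.

Choosing a typical minimizer in (4) proves part (a) when $\gamma_{k,gh}<1$. Otherwise $r_{k,gh}=0$, and compactness suffices.

**Observed labels.** In this case $H$ bounds the Hellinger distance between the subdensities of each type separately. In Step 1, use a type in which the gene is moderately expressed. In Steps 2–4, retain only the two components labeled $k$ and replace $I_S$ by $I_{k,S}$. In Section S2, the denominator $f_S$ becomes $f_{k,S}$. Inequality (S1) holds for each type, so the same arguments apply. The objective in (4) becomes $I_{k,S}$, which proves (c). ∎

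### S4. Proof of Theorem 2.2.

Suppress $k$. For small symmetric $\Delta$,

$$
\{(\Sigma+\Delta)^{-1}\}_{ij}-\Omega_{ij}=\sum_{s\ge1}(-1)^s\{\Omega(\Delta\Omega)^s\}_{ij}. \tag{S10}
$$

Every monomial in the variables $\Delta_{gh}$ that occurs here comes from a route. Give $\Delta_{gh}$ weight $r_{gh}$. Each monomial then has weight at least $d_{ij}$.

Multiplying (S10) by $\det(\Sigma+\Delta)$ produces a polynomial whose monomials also have weight at least $d_{ij}$. This polynomial equals the determinant times the left side of (S10) whenever $\Sigma+\Delta$ is invertible, even if the series diverges. The determinant is bounded away from zero on $\Theta$. Theorem 2.1(a) now gives (a).

For (b), consider a monomial that comes from a route with $s$ pairs. Its coefficient is $(-1)^s$ times a nonempty sum of products of nonzero entries of $\Omega$. It is therefore a nonzero polynomial in those entries. There are countably many such coefficients, so outside a null set none vanishes.

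Take $\Delta_{gh}=t_{gh}n^{-r_{gh}-\epsilon'}$ with fixed $|t_{gh}|\le1$. By Theorem 2.1(b), this perturbation is indistinguishable from the truth. Under the positive weights $r_{gh}+\epsilon'$, let $d'$ be the least weight in (S10). If a shortest route has $s$ pairs, then $d'\le d_{ij}+s\epsilon'$.

The finitely many monomials of weight $d'$ form a nonzero polynomial in $t$. Choose $t$ where it does not vanish. The rest of the convergent series is $o(n^{-d'})$, so the difference in (S10) has exact order $n^{-d'}$. Taking $s\epsilon'<\epsilon$ proves the first assertion.

Finally, suppose that a route uses only pairs with $\gamma_{gh}>1$. Then (S10), restricted to matrices supported on these pairs, is a nonzero analytic function. Choose a fixed $\Delta$ with entries at most $t_0$ at which it is nonzero, and apply Theorem 2.1(b). ∎

### S5. Proof of Theorem 3.1.

This is a standard entropy and prior-mass argument (Ghosal, Ghosh and van der Vaart (2000)). Put $\eta_n=(\log n)/\sqrt n$. For fixed $\kappa\ge1$, let $\bar\vartheta$ maximize the likelihood over a minimal $n^{-\kappa}$-net of $\Theta$. The net has polynomial size.

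Given $\vartheta'\in\Theta$, let $\vartheta^\circ$ be a nearest net point. By (S2), their laws for the whole sample differ in total variation by at most $C_0Ln^{1/2-\kappa}$. Under $\vartheta^\circ$, a point at Hellinger distance at least $\eta_n$ has likelihood at least that of $\vartheta^\circ$ with probability at most $e^{-n\eta_n^2/2}$. This follows from Markov's inequality for the square root of the likelihood ratio. A union bound gives

$$
\sup_{\vartheta'\in\Theta}\mathbb P_{\vartheta'}\{H(P_{\bar\vartheta},P_{\vartheta'})>2\eta_n\}=O(Ln^{1/2-\kappa}). \tag{S11}
$$

With $\kappa=1$, this gives the required Hellinger bound for the likelihood estimator.

The prior assigns mass at least $n^{-c}$, for some constant $c$, to the ball of radius $1/n$ about $\vartheta_n$. Indeed, its density in the means is at least $\exp\{-O(L^2)\}$, and its other factors are continuous and positive near $\vartheta$. Take $\kappa>c+1$.

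Under the joint Bayesian law, a posterior draw and the generating parameter have the same joint distribution with the data. By (S11), the draw is therefore farther than $2\eta_n$ from $\bar\vartheta$, in Hellinger distance, with probability $O(Ln^{1/2-\kappa})$. Conditional on the generating parameter lying in the ball, this probability is $O(Ln^{c+1/2-\kappa})=o(1)$.

By (S2), all sample laws in the ball are within $o(1)$ of the true law in total variation. Using (S11) once more, the posterior draw is within $4\eta_n$ of the truth with probability tending to one.

Theorems 2.1(a) and 2.2(a) hold for every sequence in this Hellinger ball, and hence uniformly over it. This proves the stated rates. With observed labels, use Theorem 2.1(c) and the same argument. ∎
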